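\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amsfonts}
\usepackage{amsmath}

\ShortHeadings{False labels and Helly's theorem}{}
\firstpageno{1}

\begin{document}

\title{False labels and Helly's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
A method that searches data for nonlinear relationships should rarely find one in pure noise. For the labelling problem, Lyons and Perez Arribas bounded the probability of such a false discovery using singular values of random matrices, Orlicz norms and a net argument.

We give a short proof of their theorem whose only outside ingredient is Helly's theorem. It needs no moment, growth or isotropy assumption, and the threshold it produces does not depend on the sample size or on the noise. The proof applies as soon as the number of points reaches the dimension of the feature space. Below that size, the statement is false in general.
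\end{abstract}

\section{Introduction}

Any finite dataset satisfies some relationships by accident, so a pattern is only informative if noise would be unlikely to produce it. \citet{LPA} built an unsupervised learning problem around this idea. They call a function a \textit{label} for a cloud of points if it sends the whole cloud into an interval around zero which a noise point seldom reaches. This paper is about their main theorem, which says that a cloud made entirely of noise is unlikely to have any label.

\subsection{False labels}

Suppose that the features have dimension $D$, and that a label must have an interval of noise probability below $\delta$. Write $P_N(\delta)$ for the probability that $N$ independent noise points have a label. The theorem in question, the last one in Section 4.2 of \citet{LPA}, asserts that for all $t,\epsilon>0$ and $\gamma\leq 1/2$ some $\delta>0$ satisfies
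\begin{equation}\label{eq:original}
P_N(\delta)<(C/\epsilon)^D e^{-p_{D,N,t,\gamma}}.
\end{equation}
Here $C$ is a constant, and the exponent, recalled in Section \ref{subsec:probability}, grows no faster than $\sqrt N$.

The printed statement puts no restriction on $N$, but one has to be understood: for $N<D$ it fails even for Gaussian noise (Example \ref{ex:gaussian}). We will prove it for every $N\geq D$, as a consequence of the estimate
$$P_N(\delta)\leq M_D\binom{N}{D-1}(8\delta)^{N-D+1}\log^{D-1}(e/\delta),$$
where $M_D$ depends only on $D$. The power of $\delta$ cannot be improved.

\subsection{Singular values and range spaces}

The original argument starts from a concentration theorem for random matrices with independent rows \citep{MP}. From this it derives an estimate for the least singular value, then a bound for a single function, and finally a bound for all functions by means of a net. The resulting threshold is a difference of two terms, whose positivity is not checked there. We use none of these steps.

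A second route is Vapnik--Chervonenkis theory. A label corresponds to a slab of small measure in feature space that contains the sample, so the standard bounds for range spaces \citep{VC,HW} already give exponential decay once $N$ is large compared with $D$. We claim no novelty for that conclusion. However, slabs through the origin shatter a basis, so a bound in terms of VC dimension alone cannot give \eqref{eq:original} at $N=D$. The same holds for the finer count of small subsets cut out by slabs recorded by \citet{EZRA}, which at size $D$ has the order of the number of all such subsets.

Our proof combines three classical ideas. The ghost sample is due to \citet{VC}. The use of Helly's theorem to determine an optimal point from a few constraints comes from the proof of the fractional Helly theorem \citep[Section 8.1]{MATOUSEK} and from random convex programming \citep{CC}; \citet{HLO} use a point of least norm in a similar way for random convex hulls. The recurrence on the dimension is the usual one for counting cells of a hyperplane arrangement \citep{COVER}, in an averaged form resembling the proof of the zone theorem by \citet{ESS}. What makes them fit together here is that each data point gets its own ghost sample.

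\subsection{Outline of paper}

Section \ref{sec:labels} recalls what a label is and introduces the convex cells that we will count. Section \ref{sec:analysis} proves two lemmas about these cells and deduces the theorem. Section \ref{sec:examples}, which the proof does not depend on, discusses sharpness and fixed thresholds.

\section{Labels and cells}\label{sec:labels}

Fix a probability measure $\mu$ on an observation space $\mathcal X$, and a measurable feature map $\Phi:\mathcal X\to F$ into a real Hilbert space of dimension $D\geq1$, with dual $F'$.

\begin{definition}[\citealp{LPA}]
Let $0<\delta<1$ and $\ell\in F'$. The function $f=\ell\circ\Phi$ is a $(\mu,\delta)$-label for $\mathcal C\subset\mathcal X$ if some interval $I\supset f(\mathcal C)\cup\{0\}$ has $\mu(f^{-1}(I))<\delta$.
\end{definition}

Let $X_1,X_2,\ldots$ be independent with law $\mu$, so that $P_N(\delta)$ is the probability that $\{X_1,\ldots,X_N\}$ has a $(\mu,\delta)$-label. Put $Y_i=\Phi(X_i)$. To each $Y_i$ we attach \textit{ghosts} $Z_{i1},Z_{i2},\ldots$, with all the $Y_i$ and $Z_{ij}$ independent and identically distributed. We write $[0,a]$ for the closed interval between $0$ and $a$, whatever the sign of $a$.

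\begin{definition}[Cell]
Let $n\geq0$. A functional $\ell\in F'$ isolates $Y_i$ if each of $\ell(Z_{i1}),\ldots,\ell(Z_{in})$ is at distance at least $1$ from $[0,\ell(Y_i)]$. Equivalently, there are signs $s_{ij}=\pm1$ with
\begin{equation}\label{eq:cell}
s_{ij}\,\ell(Z_{ij})\geq1\quad\mbox{and}\quad s_{ij}\,\ell(Z_{ij}-Y_i)\geq1\qquad(1\leq j\leq n).
\end{equation}
Let $V\subset F'$ be an affine subspace and $J$ a finite set of indices. For each choice of signs, consider the set of $\ell\in V$ that satisfy \eqref{eq:cell} for all $i\in J$. The nonempty sets of this form are the $(V,J,n)$-cells.
\end{definition}

The $(V,J,n)$-cells are disjoint, closed and convex. In particular, each has a unique point of least norm, which we call its \textit{centre}. Let $c(V,k,n)$ be the number of cells for $J=\{1,\ldots,k\}$, and for $0\leq d\leq D$ set
$$b_d(n)=\sup_{\dim V=d}\mathbb E\,c(V,d,n)\leq 2^{dn}.$$

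If $\ell$ isolates $Y_i$, then among the $n+1$ numbers $\ell(Y_i),\ell(Z_{i1}),\ldots,\ell(Z_{in})$ the first is either the unique smallest nonnegative one or the unique largest negative one. By symmetry, every fixed $\ell$ therefore satisfies
\begin{equation}\label{eq:symmetry}
\mathbb P(\ell\mbox{ isolates }Y_i)\leq\frac{2}{n+1}.
\end{equation}

\begin{remark}
Everything we use is measurable. Cell counts and centres are semialgebraic functions of $V$ and of the feature vectors. Having a label is an open condition on $(Y_1,\ldots,Y_N)$, because a compact interval of measure less than $\delta$ lies in the interior of another such interval.
\end{remark}

\section{Bounding false discoveries}\label{sec:analysis}

How can we rule out infinitely many potential labels at once? We will see that only the centres of the cells need to be tested, and that there are few of them. We use Helly's theorem \citep[Section 1.3]{MATOUSEK} in the following form: if finitely many convex sets in a $d$-dimensional real affine space have no common point, then some subfamily of at most $d+1$ of them has none.

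\subsection{Counting cells}

The first lemma says that in dimension $d$, every point after the $d$th costs a factor $2/(n+1)$.

\begin{lemma}\label{lemma:helly}
If $\dim V=d\leq k$, then
$$\mathbb E\,c(V,k,n)\leq\binom kd\left(\frac2{n+1}\right)^{k-d}b_d(n).$$
\end{lemma}

\begin{proof}
Write a cell as $K_1\cap\cdots\cap K_k$, where $K_i$ is a $(V,\{i\},n)$-cell, and let $\ell_*$ be its centre. The convex set $B=\{\ell\in V:\lVert\ell\rVert<\lVert\ell_*\rVert\}$ misses this cell. Apply Helly's theorem to $B,K_1,\ldots,K_k$. Since the $K_i$ have a common point, the subfamily obtained contains $B$, so $B$ misses $V\cap\bigcap_{i\in J}K_i$ for some $J\subset\{1,\ldots,k\}$ of size $d$. Thus $\ell_*$ is the centre of a $(V,J,n)$-cell, and it isolates each $Y_i$ with $i\leq k$, $i\notin J$.

Distinct cells have distinct centres, so it is enough to count such points for each of the $\binom kd$ sets $J$. Condition on the $Y_i$ with $i\in J$ and on their ghosts. This fixes the centres of the $(V,J,n)$-cells, whose expected number is at most $b_d(n)$. By \eqref{eq:symmetry} and independence, each of them isolates the other $k-d$ points with probability at most $(2/(n+1))^{k-d}$.
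\end{proof}

The second lemma follows by applying the first in one dimension less. Put $h_n=1+\sum_{j=1}^n1/j$.

\begin{lemma}\label{lemma:cells}
We have $b_d(n)\leq C_dh_n^d$, where $C_0=1$ and $C_d=d^2\,2^{d+1}C_{d-1}$.
\end{lemma}

\begin{proof}
Clearly $b_0(n)=b_d(0)=1$. Let $\dim V=d\geq1$ and $J=\{1,\ldots,d\}$, and pass from $n$ to $n+1$. Every new cell lies in an old one, and an old cell $K$ contains at most $2^d$ new ones. If it contains more than one, then for some $i\leq d$ the map $\ell\mapsto\ell(Z_{i,n+1})$ takes both signs on $K$. In that case
$$W_i=\{\ell\in V:\ell(Z_{i,n+1})=0\}$$
has dimension $d-1$ and meets the convex set $K$, so $K\cap W_i$ is a $(W_i,J,n)$-cell. As the old cells are disjoint,
$$c(V,d,n+1)\leq c(V,d,n)+2^d\sum_{i\,:\,\dim W_i=d-1}c(W_i,d,n).$$
Each $W_i$ is independent of the points $Y_1,\ldots,Y_d$ and their first $n$ ghosts. Conditioning on $W_i$ and using Lemma \ref{lemma:helly}, we get
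$$b_d(n+1)\leq b_d(n)+\frac{d^2\,2^{d+1}}{n+1}\,b_{d-1}(n).$$
Summing and using induction on $d$ gives $b_d(n)\leq1+C_dh_n^{d-1}(h_n-1)\leq C_dh_n^d$.
\end{proof}

\subsection{Probability of a false label}\label{subsec:probability}

It remains to observe that a label has a fair chance of avoiding all the ghosts, and that it then produces a cell.

\begin{theorem}\label{th:main}
There is a constant $M_D\geq1$, depending only on $D$, such that for all $\mu$ and $\Phi$, all $N\geq D$ and all $0<\delta<1$,
$$P_N(\delta)\leq M_D\binom{N}{D-1}(8\delta)^{N-D+1}\log^{D-1}(e/\delta).$$
\end{theorem}

\begin{proof}
Set $d=D-1$ and fix $n\geq0$. Let $G$ be the event that some $\ell\in F'$ satisfies
\begin{equation}\label{eq:avoid}
\ell(Z_{ij})\notin[0,\ell(Y_i)]\qquad(i\leq N,\ j\leq n).
\end{equation}
Condition on a cloud that has a label $\ell\circ\Phi$, with interval $I$. The $nN$ values $\ell(Z_{ij})$ all miss $I$ with probability at least $(1-\delta)^{nN}$, and then \eqref{eq:avoid} holds. Hence $\mathbb P(G)\geq(1-\delta)^{nN}P_N(\delta)$.

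Now fix $0\neq v\in F$, and let $V_\lambda=\{\ell\in F':\ell(v)=\lambda\}$, which has dimension $d$. The solutions of \eqref{eq:avoid} form an open set that is invariant under nonzero scalars. So on $G$ there is a solution $\ell\in V_1$, and for all large $\lambda$ the functional $\lambda\ell\in V_\lambda$ isolates $Y_1,\ldots,Y_N$. By Fatou's lemma and Lemma \ref{lemma:helly},
\begin{equation}\label{eq:master}
(1-\delta)^{nN}P_N(\delta)\leq\liminf_{\lambda\to\infty}\mathbb E\,c(V_\lambda,N,n)\leq\binom Nd\left(\frac2{n+1}\right)^{N-d}b_d(n).
\end{equation}
Take $n=\lfloor1/(2\delta)\rfloor$. Then $(1-\delta)^n\geq1/2$, $2/(n+1)\leq4\delta$ and $h_n\leq2\log(e/\delta)$, so Lemma \ref{lemma:cells} gives the result with $M_D=4^dC_d$.
\end{proof}

To recover \eqref{eq:original}, we recall its exponent. \citet{LPA} assume that $\Phi(X_1)$ is isotropic, that $\Phi$ grows polynomially and that $X_1$ has a finite Orlicz norm, and they set
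$$p_{D,N,t,\gamma}=\left(\frac{tN^{\gamma-1/2}}{B_{D,N}\vee A_{D,N}^2}\right)^{\beta}.$$
Here $0<\beta<1$, and $A_{D,N}$, $B_{D,N}$ are finite quantities that do not involve $t$. They satisfy $B_{D,N}\geq\rho^2/\sqrt N$, where $\rho$ bounds the $L^4$ norm of $\ell(Y_1)$ for unit $\ell$. Isotropy forces $\rho\geq1$, so for $\gamma\leq1/2$,
\begin{equation}\label{eq:exponent}
p_{D,N,t,\gamma}\leq(tN^\gamma)^\beta\leq(1\vee t)N.
\end{equation}
This is the only use we make of their assumptions.

\begin{corollary}[The false discovery theorem]\label{cor:original}
Let $C,t,\epsilon>0$. There is $\delta>0$, depending only on $C/\epsilon$, $t$ and $D$, such that for all $N\geq D$ and $\gamma\leq1/2$,
$$P_N(\delta)<(C/\epsilon)^De^{-(1\vee t)N}\leq(C/\epsilon)^De^{-p_{D,N,t,\gamma}}.$$
\end{corollary}

\begin{proof}
We have $\binom N{D-1}\leq2^N$ and $N-D+1\geq N/D$. For $\delta\leq1/8$, Theorem \ref{th:main} therefore gives $P_N(\delta)\leq\theta^N$, where $\theta=2M_D(8\delta)^{1/D}\log^{D-1}(e/\delta)$. Since $\theta\to0$ as $\delta\to0$, we can choose $\delta$ with $\theta<(1\wedge(C/\epsilon)^D)\,e^{-(1\vee t)}$. This proves the first inequality, and the second is \eqref{eq:exponent}.
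\end{proof}

\section{Examples and fixed thresholds}\label{sec:examples}

\subsection{Sharpness}

\begin{example}[Gaussian noise]\label{ex:gaussian}
Let $\mu$ be the standard Gaussian measure on $\mathcal X=F=\mathbb R^D$ and let $\Phi$ be the identity. All the assumptions of \citet{LPA} hold.

If $N<D$, some nonzero $\ell$ vanishes on the cloud, and it is a label with $I=\{0\}$. So $P_N(\delta)=1$ for every $\delta$, while the right side of \eqref{eq:original} tends to $0$ as $t\to\infty$. The condition $N\geq D$ is therefore necessary.

If $N\geq D$, use the first $D-1$ points to choose a unit $\ell$ that vanishes on them. Let $I$ be a symmetric interval of Gaussian measure $\delta'<\delta$. The other points all map into $I$ with probability $(\delta')^{N-D+1}$, whence $P_N(\delta)\geq\delta^{N-D+1}$. For fixed $N$ and $D$, Theorem \ref{th:main} is thus sharp up to a constant and the logarithmic factor.
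\end{example}

\subsection{Thresholds chosen in advance}

The constant $M_D$ is large. When $\delta$ is given and $N$ is well above $D$, it is better to skip Lemma \ref{lemma:cells} and use few ghosts.

\begin{example}[Conics]
Taking $n=3$ and $b_d(3)\leq8^d$ in \eqref{eq:master} gives
$$P_N(\delta)\leq16^{D-1}\binom N{D-1}\bigl(2(1-\delta)^3\bigr)^{-N}.$$
The experiments on conics in \citet{LPA} have $D=6$ and $\delta=0.05$. With these values, a sample of $100$ noise points has a label with probability below $10^{-9}$, whatever the noise distribution.
\end{example}

Letting several points share one ghost gives exponential decay at every threshold.

\begin{proposition}
Let $0<\delta<1$, $r=\lceil4/(1-\delta)\rceil$ and $N\geq D$. Then $P_N(\delta)\leq N^{D-1}2^{-\lfloor N/r\rfloor}$.
\end{proposition}

\begin{proof}
Put $d=D-1$ and $k=\lfloor N/r\rfloor$. If $k\leq d$ the bound is at least $1$, so assume $k>d$. Form $k$ disjoint blocks of $r$ points, and give the $i$th block a single ghost $Z_i$. In place of \eqref{eq:cell}, require that $s_i\ell(Z_i)\geq1$ and that $s_i\ell(Z_i-Y)\geq1$ for every $Y$ in the block. The cells are again disjoint, closed and convex, and $d$ blocks define at most $2^d$ of them.

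A fixed $\ell$ meets the requirement for a block only if $\ell(Z_i)$ is the unique largest or unique smallest of $r+1$ independent, identically distributed numbers. This has probability at most $2/(r+1)\leq(1-\delta)/2$. The proofs of Lemma \ref{lemma:helly} and of \eqref{eq:master}, applied to blocks and with $k$ ghosts in total, now give
$$(1-\delta)^kP_N(\delta)\leq\binom kd\left(\frac{1-\delta}2\right)^{k-d}2^d.$$
Hence $P_N(\delta)\leq\binom kd r^d2^{-k}\leq N^d2^{-k}$.
\end{proof}

\section{Conclusion}

The rarity of false labels is a consequence of convexity and independence alone. Once each point has its own ghosts, the candidate labels fall into convex cells. By Helly's theorem the centre of a cell is determined by $D-1$ points and their ghosts, and the remaining points test it independently (Lemma \ref{lemma:helly}). The same observation in lower dimensions counts the cells (Lemma \ref{lemma:cells}). This proves the false discovery theorem of \citet{LPA} for all $N\geq D$, with an exponent linear in $N$ and a threshold that works for every noise distribution (Corollary \ref{cor:original}).

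\vskip 0.2in
\end{document}
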